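\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Price of Seeing Only the Sum:\\
Minimax Regret of Combinatorial Bandits with Sparse Rewards}
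\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual combinatorial bandits in which a learner picks $m$ out of $K$ actions and observes only their total reward, and every reward vector in $[0,1]^K$ has $L_1$-norm at most $s$. When the individual rewards are observed, sparsity is known to remove $K$ from the leading term of the regret. We show that this fails when only the sum is observed: already for $m=2$, $s=1$ and a single context, the regret is $\Omega(\sqrt{KT})$ for all $T\ge K$. More generally, for all $2\le m\le K/4$, all $s$, all horizons $T$ and all $N\ge K^2$, we prove that the minimax regret over classes of $N$ policies is, up to a factor $O(\sqrt{\log K})$,
\[
\min\Big\{\sigma T,\ \ \sigma\sqrt{KT\log N},\ \ \sqrt{\tfrac{\sigma K}{m}\,T\log N}+(\sigma V\log N)^{1/3}\,T^{2/3}\Big\},
\]
where $\sigma=\min\{s,m\}$ and $V=sm+s^2m^2/K$. The same formula gives the rate for non-contextual $m$-set bandits. Thus the optimal regret can grow first as $\sqrt T$, then as $T^{2/3}$, and then as $\sqrt T$ again. The lower bound uses i.i.d.\ binary rewards, so it applies to list classification, and the upper bound holds for adversarial data.
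\end{abstract}

\section{Introduction}

In a contextual combinatorial bandit problem, a learner repeatedly receives a context, answers with a list of $m$ out of $K$ actions, and earns the sum of their rewards. It competes with the best policy in a finite class $\Pi$. The feedback is called \emph{semi-bandit} if the learner sees the reward of each listed action, and \emph{full-bandit} if it sees only the sum.

\citet{erez2025} studied this problem for \emph{$s$-sparse} rewards, meaning that the rewards of all $K$ actions add up to at most $s$. This models a shop with a large catalogue whose customers each buy few items. Under semi-bandit feedback they obtained sample complexity and regret bounds whose leading terms do not depend on $K$. For constant $s$ and $m$, their regret bound is $\widetilde O(|\Pi|+\sqrt T)$, which extends results of \citet{bubeck2018} and \citet{erez2024real} for $m=1$. They also proposed the full-bandit version, in which the shop protects its customers by recording only the number of purchases, and left the extension of their results to that model open. Their discussion concentrates on sample complexity. We treat the regret.

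The known upper bound for this model comes from linear bandits. A list earns at most $\sigma=\min\{s,m\}$, so the algorithm of \citet{bubeck2012} has regret $O(\sigma\sqrt{KT\log|\Pi|})$. The known full-bandit lower bounds \citep{cohen2017,ito2019,bacchiocchi2026} put comparable rewards on all $K$ actions, and once they are rescaled to satisfy a sparsity constraint they no longer grow with $K$. This leads to the question: \emph{how much does sparsity reduce the regret when only the sum is observed?} We answer it for every horizon, up to a factor $O(\sqrt{\log K})$.

An informal example shows the obstruction. Take $m=2$ and at most one correct label per round. A known label is correct with probability $1/4$. The other $K-1$ labels share probability $1/2$, and an unknown one among them has an advantage of order $\delta$. If the learner keeps the known label in its list, the observed bit has constant variance, and finding the second label takes about $K/\delta^2$ rounds at a cost of about $\delta$ each. If it drops the known label, the observations become much less noisy, but it still needs about $K/\delta$ rounds or more, now at constant cost each. Either way it pays about $\min\{\delta T,K/\delta\}$, which is $\sqrt{KT}$ for the worst $\delta$. Sparsity ensures that few actions are noisy, but these may be exactly the actions that the learner cannot afford to leave out.

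\subsection{Summary of Contributions}

Let $2\le m\le K/4$ and $V=sm+s^2m^2/K$, and define $\rho(L)=\min\{\rho_0(L),\rho_1(L)\}$, where
\begin{equation}\label{eq:rho}
\rho_0(L)=\min\big\{\sigma T,\ \sigma\sqrt{KLT}\big\},\qquad
\rho_1(L)=\sqrt{\sigma KLT/m}+(\sigma VL)^{1/3}\,T^{2/3}.
\end{equation}
\begin{itemize}[leftmargin=*]
\item Our main result (Theorem~\ref{thm:lower}) is a regret lower bound of $\Omega(\rho(\log N/\log K))$ for a class of at most $N$ policies, for every $N\ge K^2$, every $s$ and every $T$. It holds for i.i.d.\ binary reward vectors that have at most $s$ ones in every round. The theorem also covers the non-contextual problem and small classes. In particular, no learner has regret $\widetilde O(\poly(K,|\Pi|)+\poly(s,m)\sqrt T)$, so the regret guarantee of \citet{erez2025} has no full-bandit analogue.

\item We prove a matching upper bound of $O(\rho(\log|\Pi|))$ for every finite class and adversarial data (Theorem~\ref{thm:upper}). The new part is the bound $\rho_1$, which improves on the linear bandit bound by a factor of up to $\sqrt{\sigma m}$.

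\item This improvement requires playing lists that no policy recommends. A learner that always follows some policy in $\Pi$, as the semi-bandit regret algorithm of \citet{erez2025} does, suffers regret $\Omega(\rho_0(\log N/\log K))$ at every horizon.
\end{itemize}
For example, take the non-contextual problem with $s=1$ and $m\le\sqrt K$. Up to a factor $O(\sqrt{\log K})$, the minimax regret is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccc}
horizon & $T\le K$ & $K\le T\le K^3/m^4$ & $K^3/m^4\le T\le K^3/m$ & $T\ge K^3/m$\\ \hline
regret & $T$ & $\sqrt{KT}$ & $(mT)^{2/3}$ & $\sqrt{mKT}$
\end{tabular}
\end{center}

The main technical difficulty is to build the noise. The observed count must be about as insensitive to a small shift as Gaussian noise of the same variance would be. This must hold at two different scales, with binary rewards, and under a hard cap of $s$ ones, even when $s=1$. We achieve it by hiding the signal in \emph{which} actions are rewarded while keeping the law of their \emph{number} fixed. For the upper bound, the difficulty is that uniformly random lists give estimators of too large a variance when $K\gg m^2$. We therefore estimate actions in two different ways, according to their current weight.

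\subsection{Additional Related Work}

\paragraph{Sparse rewards.} \citet{kwon2016} asked whether sparsity helps in adversarial multi-armed bandits, and \citet{bubeck2018} proved a bound of $\widetilde O(K+\sqrt{sT})$. For $m=s=1$, \citet{erez2024real} found the contextual rate $\widetilde\Theta(\min\{|\Pi|+\sqrt T,\sqrt{KT\log|\Pi|}\})$. There, regret $\sqrt{KT}$ requires a class that grows with $T$, whereas our classes do not depend on $T$. \citet{perrault2020} treat stochastic semi-bandits with sparse outcomes. The sample complexity bounds of \citet{erez2025} were sharpened by \citet{erez2026}. In all these works the learner observes rewards of individual actions. For $s=1$ and binary rewards, our feedback is the diluted bandit feedback that \citet{batra2021} studied for linear classifiers.

\paragraph{Full-bandit lower bounds.} Without sparsity the non-contextual rate is $\widetilde\Theta(m^{3/2}\sqrt{KT})$ \citep{cohen2017,ito2019}. \citet{bacchiocchi2026} determine the high-probability rate against adaptive adversaries, and \citet{cesabianchi2026} consider additional winner feedback. We borrow the use of noise shared between actions from \citet{cohen2017} and \citet{ito2019}, and the device of hiding one element of a random subset from \citet{lattimore2018}. Placing the noise on a coordinate that good actions must use is an idea found in the linear bandit lower bounds of \citet{shamir2015} and \citet{bubeck2018}.

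\paragraph{Costly exploration.} Competition between $T^{2/3}$ and $\sqrt T$ rates also occurs in linear bandits with a sparse parameter \citep{hao2020} and in learning with feedback graphs \citep{kocak2023}. Learning only from designated exploration rounds, as our algorithm does, goes back at least to \citet{awerbuch2004} and \citet{mcmahan2004}.

\section{Problem Setup}

Fix integers $K,m,s,T$ with $2\le m\le K/4$, $1\le s\le K$ and $T\ge1$. A \emph{list} is an $m$-element subset of $[K]$, identified with its indicator vector, and $\calA$ is the set of all lists. The learner knows these parameters and a finite class $\Pi$ of maps from a context space $\calX$ to $\calA$. Each round $t\in[T]$ proceeds as follows:
\begin{enumerate}[label=(\roman*),nosep]
\item the learner is shown a context $x_t$, while a vector $r_t\in[0,1]^K$ with $\|r_t\|_1\le s$ stays hidden;
\item the learner chooses $a_t\in\calA$, possibly at random;
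\item it earns and observes the single number $r_t\cdot a_t\in[0,\sigma]$.
\end{enumerate}

\paragraph{Regret.} The sequence $(x_t,r_t)_{t\le T}$ is chosen in advance, possibly at random, and
\[
\regret_T=\max_{\pi\in\Pi}\sum_{t=1}^T r_t\cdot\pi(x_t)-\sum_{t=1}^T r_t\cdot a_t .
\]
A learner is \emph{proper} if it always chooses $a_t\in\{\pi(x_t):\pi\in\Pi\}$. The \emph{non-contextual} problem has one context and $\Pi=\calA$. \emph{List classification} is the case where $r_t$ is the indicator of a set $Y_t$ of at most $s$ correct labels, so that the feedback is $|a_t\cap Y_t|$.

\paragraph{Notation.} We write
\[
\sigma=\min\{s,m\},\qquad \lambda=sm/K,\qquad v=\lambda+\lambda^2,\qquad V=Kv .
\]
The letters $c,C$ denote positive absolute constants that may change between occurrences. The functions in \eqref{eq:rho} are nondecreasing, and multiplying $L$ by $u\ge1$ multiplies each of them by at most $\sqrt u$. For distributions $p,q$ on a finite set, let $\Hel^2(p,q)=1-\sum_z\sqrt{p(z)q(z)}$. We use the standard facts that $\Hel$ is a metric, that $\Hel^2$ is jointly convex, and that
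\begin{equation}\label{eq:hel}
\Hel^2(p,q)\le\TV(p,q)\le\sqrt2\,\Hel(p,q),\qquad
\Hel^2(p,q)\le\frac12\sum_z\frac{(p(z)-q(z))^2}{p(z)+q(z)} .
\end{equation}
Terms of the form $0/0$ are read as $0$.

\section{Main Result: Regret Lower Bound}

The following theorem is our main result.

\begin{theorem}\label{thm:lower}
Let the integer $N$ and the number $L$ satisfy one of the following:
\begin{enumerate}[label=(\roman*),nosep]
\item $N\ge\binom Km$ and $L=\log N/\log(K/m)$;
\item $N\ge K^2$ and $L=\log N/\log K$;
\item $6\le N\le K/m$ and $L=N/K$.
\end{enumerate}
There is a class $\Pi$ of at most $N$ policies, not depending on $T$, such that every learner has
\[
\E[\regret_T]\ge c\,\rho(L)
\]
on some i.i.d.\ list classification instance with at most $s$ correct labels per round. For proper learners, $\rho$ can be replaced by $\rho_0$. A single context suffices in case (iii), and in case (i) when $N=\binom Km$.
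\end{theorem}

For long horizons $\rho(L)=\sigma\sqrt{KLT}$, so sparsity then helps only by bounding the reward of a list. Case (iii) gives $\Omega(\sigma\sqrt{NT})$ for long horizons, which is the regret of treating the policies as unrelated arms.

\subsection{Analysis}\label{sec:analysis}

We describe the construction, state four lemmas, and derive the theorem from them. The lemmas are proved in Appendix~\ref{app:lower}.

\paragraph{The hard distribution.} Set
\[
n=\min\{s,\lfloor 3m/4\rfloor\},\qquad k=m-n,\qquad b=\lceil\sigma/16\rceil,\qquad \bar b=\lceil s/16\rceil .
\]
Call the actions in $H=[n]$ \emph{heavy} and those in $G=[K]\setminus H$ \emph{light}. Since $K\ge4m\ge8$,
\begin{equation}\label{eq:sizes}
\frac\sigma2\le n\le\sigma,\qquad k\ge\frac m4,\qquad b-1\le\frac\sigma{16},\qquad
|G|\ge\frac{13K}{16},\qquad 3\bar b-2\le\frac{3s}{16}+1\le\frac{5K}{16}.
\end{equation}
For an integer $\ell\ge1$, let $\nu_\ell$ be the distribution on the integers with $\nu_\ell(i)=\frac2{\ell+1}\sin^2\frac{\pi(i+1)}{\ell+1}$ for $0\le i<\ell$ and no mass elsewhere (here $\pi=3.14\ldots$). As $\sin$ and $\sin^2$ are $1$-Lipschitz,
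\begin{equation}\label{eq:bump}
\max_{i\in\mathbb Z}|\nu_\ell(i+1)-\nu_\ell(i)|\le\frac7{\ell^2},\qquad
\sum_{i\in\mathbb Z}\Big(\sqrt{\nu_\ell(i+1)}-\sqrt{\nu_\ell(i)}\Big)^2\le\frac{20}{\ell^2}.
\end{equation}

Fix $0<\delta\le\sigma/(32m)$. For a $k$-element set $S\subseteq G$, the distribution $\calD_S$ generates the set $Y$ of correct labels in one of two modes, each with probability $1/2$.
\begin{description}
\item[Mode 0.] Draw a size uniformly from $\{0,\dots,n\}$, and let $Y$ be a uniform subset of $H$ of that size.
\item[Mode 1.] Independently draw $W\sim\nu_b$, an integer $J$ with $J-(2\bar b-1)\sim\nu_{\bar b}$, and a set $F\subseteq S$. The law of $F$ is obtained by including each element of $S$ independently with probability $\delta$ and conditioning on $|F|\le b$. Given these, independently draw a uniform $W$-subset $Y_H$ of $H$ and a uniform $J$-subset $Y_G$ of $G$ among those containing $F$. Output $Y=Y_H\cup Y_G$.
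\end{description}
Mode 1 is well defined because $W\le b-1\le n$ and $|F|\le b\le 2\bar b-1\le J\le3\bar b-2\le|G|$. For a list $a$, let $d(a)=|H\setminus a|$ be the number of heavy actions it omits.

\begin{lemma}\label{lem:means}
Under $\calD_S$ we always have $|Y|\le s$. There are numbers $\Delta_H\ge1/20$ and $\Delta_G\in[\delta/8,\delta]$, not depending on $S$, such that for every list $a$,
\[
\E|(H\cup S)\cap Y|-\E|a\cap Y|=\Delta_H\,d(a)+\Delta_G\,(k-|a\cap S|).
\]
\end{lemma}

\paragraph{Information in one round.} By symmetry, the law of $|a\cap Y|$ under $\calD_S$ depends only on $d=d(a)$ and $j=|a\cap S|$. Denote it by $P_{d,j}$. The key lemma bounds how much it reveals about $j$, with a stronger bound for lists that omit fewer than $b$ heavy actions.

\begin{lemma}\label{lem:info}
Let $\kappa_0=C\delta^2/\sigma^2$ and $\kappa_1=C\min\{\delta,\delta^2/v\}$. For all $0\le d\le n$ and $0\le j,j'\le k$,
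\[
\Hel^2(P_{d,j},P_{d,j'})\le (j-j')^2\cdot
\begin{cases}\kappa_0&\text{if }d<b,\\ \kappa_1&\text{if }d\ge b.\end{cases}
\]
\end{lemma}

\paragraph{Hiding the good actions.} Call a distribution over $k$-subsets $S\subseteq G$ \emph{$\tau$-spread} if there is $\beta\in[k]$ with the following property. If $B$ is a uniform $\beta$-subset of $S$, then for every list $a$, almost surely,
\[
\E\big[\,|a\cap B|\ \big|\ S\setminus B\big]\le\tfrac23\beta,\qquad
\Var\big[\,|a\cap B|\ \big|\ S\setminus B\big]\le\tau .
\]

\begin{lemma}\label{lem:spread}
There are $\tau$-spread distributions, with support $\calF$, having each of the following sets of parameters:
(i) $\tau=2m/K$ and $|\calF|\le\binom Km$;
(ii) $\tau=3m^2/K$ and $|\calF|\le K^2$;
(iii) $\tau=m^2/N$ and $|\calF|=N$, for any $6\le N\le K/m$.
\end{lemma}

\paragraph{From one round to many.} We need a weak form of the subadditivity of squared Hellinger distance \citep[see][]{jayram2009,foster2021}. The appendix includes a short proof.

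\begin{lemma}\label{lem:chain}
Let $\bbP,\bbQ$ be laws of a sequence $(o_1,\dots,o_T)$ over a finite alphabet, given by kernels $\bbP_t(\cdot\mid o_{<t})$ and $\bbQ_t(\cdot\mid o_{<t})$. Let $h_t=\Hel^2(\bbP_t(\cdot\mid o_{<t}),\bbQ_t(\cdot\mid o_{<t}))$. Then
\[
\TV(\bbP,\bbQ)\le\frac1{12}+1152\,\E_\bbQ\sum_{t=1}^Th_t .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a $\tau$-spread distribution with support $\calF$ and an integer $D\ge1$. Let $\calX=[D]$, and let $\Pi$ consist of the $|\calF|^D$ maps $x\mapsto H\cup S_x$ with $S_1,\dots,S_D\in\calF$. We prove the lower bounds for this class with $L$ replaced by
\[
\Lambda=\frac{Dm^2}{K\tau}.
\]
This suffices. In the three cases, use the corresponding part of Lemma~\ref{lem:spread} with $D=\lfloor\log N/\log\binom Km\rfloor$, $D=\lfloor\log N/(2\log K)\rfloor$ and $D=1$, respectively. Then $|\Pi|\le N$ and $\Lambda\ge cL$; in case (i) this uses $\log\binom Km\le2m\log(K/m)$.

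Let $\varepsilon=c_0\rho(\Lambda)/T$ for a small absolute constant $c_0\le1/32$, and let $\delta=\varepsilon/m\le\sigma/(32m)$. Draw $S_1,\dots,S_D$ independently from the spread distribution. In each round, draw $x_t$ uniformly from $[D]$ and $Y_t\sim\calD_{S_{x_t}}$. It is enough to bound the regret averaged over $S_1,\dots,S_D$. By conditioning on the learner's randomness, we may assume that it is deterministic.

Let $a_t(x)$ be the list that the learner would play in round $t$ on context $x$. It is a function of the first $t-1$ rounds. Comparing with the policy $x\mapsto H\cup S_x$ and using Lemma~\ref{lem:means},
\[
\E[\regret_T]\ge\frac1D\sum_{x=1}^D\E[\Gamma_x],\qquad
\Gamma_x=\sum_{t=1}^T\Big(\Delta_H\,d(a_t(x))+\Delta_G\big(k-|a_t(x)\cap S_x|\big)\Big).
\]
Fix $x$. We show that $\E[\Gamma_x]\ge\varepsilon T/192$.

\emph{Step 1: limiting exploration.} Call round $t$ \emph{costly} if $d(a_t(x))\ge b$, whether or not $x_t=x$. Let $M=\lfloor320\varepsilon T/\sigma\rfloor$. Define a modified learner, with choices $a'_t(\cdot)$, that follows the original one before its $(M+1)$-st costly round, and from that round on plays a fixed list containing $H$. It has at most $M$ costly rounds on every history. Run both learners on the same data. Either they agree throughout, or $\Gamma_x\ge(M+1)b/20\ge\varepsilon T\ge\Delta_GkT$. In both cases
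\[
\Gamma_x\ge\Delta_G\sum_{t=1}^T\big(k-|a'_t(x)\cap S_x|\big).
\]
Let $B$ be a uniform $\beta$-subset of $S_x$, drawn with fresh randomness, and put $\Phi=\frac1{\beta T}\sum_t|a'_t(x)\cap B|\in[0,1]$. Averaging over $B$ gives
\begin{equation}\label{eq:phi}
\E[\Gamma_x]\ge\Delta_GkT\,(1-\E[\Phi])\ge\frac{\varepsilon T}{32}\,(1-\E[\Phi]).
\end{equation}

\emph{Step 2: a reference process.} Condition on $S_x\setminus B$ and on all $S_{x'}$ with $x'\ne x$, and write $\E_B$ for expectation over the remaining randomness of $B$. For a fixed list $a$, two independent copies of $|a\cap S_x|$ have mean squared difference at most $2\tau$. Hence there is an integer $j(a)\in\{0,\dots,k\}$ with
\begin{equation}\label{eq:center}
\E_B\big(|a\cap S_x|-j(a)\big)^2\le2\tau .
\end{equation}
Let $\bbP^B$ be the law of the sequence of (context, feedback) pairs seen by the modified learner. Define $\bbQ$ in the same way, except that playing $a$ on context $x$ yields feedback drawn from $P_{d(a),j(a)}$. The process $\bbQ$ need not come from a reward distribution. What matters is that it does not depend on $B$, so that $\E_B\E_\bbQ[\Phi]\le2/3$ by the spread property.

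\emph{Step 3: comparing the processes.} The kernels of $\bbP^B$ and $\bbQ$ differ only when the context is $x$. In the notation of Lemma~\ref{lem:chain}, with $a=a'_t(x)$,
\[
h_t=\tfrac1D\,\Hel^2\big(P_{d(a),|a\cap S_x|},\,P_{d(a),j(a)}\big).
\]
Exchange $\E_B$ and $\E_\bbQ$, and apply Lemma~\ref{lem:info} and \eqref{eq:center}. This gives
\begin{equation}\label{eq:total}
\E_B\E_\bbQ\sum_th_t\le\frac{2\tau}D\,(T\kappa_0+M\kappa_1)
\le C\left(\frac{\varepsilon^2T}{\sigma^2K\Lambda}
+\min\Big\{\frac{m\varepsilon^2T}{\sigma K\Lambda},\ \frac{\varepsilon^3T}{\sigma V\Lambda}\Big\}\right).
\end{equation}
The first fraction is at most $c_0^2$, since $\varepsilon T\le c_0\sigma\sqrt{K\Lambda T}$. Since $\varepsilon T\le c_0\rho_1(\Lambda)$, we have $\varepsilon T\le2c_0\sqrt{\sigma K\Lambda T/m}$ or $\varepsilon T\le2c_0(\sigma V\Lambda)^{1/3}T^{2/3}$. So the minimum is at most $\max\{4c_0^2,8c_0^3\}$. For small enough $c_0$, Lemma~\ref{lem:chain} yields $\E_B\TV(\bbP^B,\bbQ)\le1/6$. Therefore $\E[\Phi]\le5/6$, and \eqref{eq:phi} gives $\E[\Gamma_x]\ge\varepsilon T/192$.

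Finally, every policy in $\Pi$ lists all of $H$, so a proper learner has no costly rounds. For such a learner no modification is needed, and \eqref{eq:total} holds with $M=0$ and without the minimum. We may then take $\varepsilon=c_0\rho_0(\Lambda)/T$.
\end{proof}

\subsection{Matching Upper Bound}\label{sec:upper}

We now show that each regime of Theorem~\ref{thm:lower} is attained.

\begin{theorem}\label{thm:upper}
Let $\Pi$ be any finite class with $|\Pi|\ge2$, and let $L=\log|\Pi|$. With
\[
\theta=\min\Big\{\frac m{4K},\ \Big(\frac{\sigma L}{V^2T}\Big)^{1/3}\Big\},\qquad
\gamma=\min\Big\{1,\ \sqrt{\frac L{\theta\sigma T}}\Big\},
\]
Algorithm~\ref{alg} has $\E[\regret_T]\le C\rho_1(L)$ on every $s$-sparse sequence. Moreover, a proper learner achieves $\E[\regret_T]\le4\rho_0(L)$. Running whichever has the smaller bound gives regret $O(\rho(L))$.
\end{theorem}

The second claim is the bound of \citet{bubeck2012}; Appendix~\ref{app:linear} recalls its proof.

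\begin{corollary}
For $N\ge K^2$, the largest minimax regret of a class of at most $N$ policies lies between $c\,\rho(\log N)/\sqrt{\log K}$ and $C\rho(\log N)$. The minimax regret of the non-contextual problem lies between $c\,\rho(m)$ and $C\sqrt{\log(K/m)}\,\rho(m)$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper} with $\rho(uL)\le\sqrt u\,\rho(L)$ and $m\log(K/m)\le\log\binom Km\le2m\log(K/m)$. For the non-contextual lower bound, note that enlarging the class to $\calA$ can only increase the regret.
\end{proof}

\begin{algorithm}[ht]
\caption{Clipped exponential weights with random probes}\label{alg}
\begin{algorithmic}
\STATE Parameters: $\gamma\in(0,1]$ and $\theta\in(0,m/(4K)]$. Let $p_1$ be uniform on $\Pi$.
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$ and draw $\xi_t\sim\mathrm{Bernoulli}(\gamma)$.
\IF{$\xi_t=0$}
\STATE Draw $\pi\sim p_t$, play $\pi(x_t)$, and set $p_{t+1}=p_t$.
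\ELSE
\STATE Run the probe with $(p_t,x_t)$ to obtain $R_t:\Pi\to\mathbb R$.
\STATE Set $p_{t+1}(\pi)\propto p_t(\pi)\exp\big(\min\{\theta R_t(\pi),1\}\big)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The probe.} Given $(p,x)$, the probe plays one random list $a$, observes $X=r\cdot a$, and returns an estimate $R(\pi)$ for every policy. If $K\le m^2$, it draws $a$ uniformly from $\calA$ and returns
\[
R(\pi)=\frac Km\,X\,\Big(|a\cap\pi(x)|-\frac{m^2}K\Big).
\]
Up to scaling and a common shift, this is the usual linear bandit estimator. If $K>m^2$, let
\[
Q(y)=\sum_{\pi}p(\pi)\ind{y\in\pi(x)},\qquad U=\{y\in[K]:Q(y)\ge m^2/K\},
\]
and note that $\sum_yQ(y)=m$. The probe takes one of two branches, each with probability $1/2$.
\begin{description}
\item[Uniform.] Draw $a$ uniformly from $\calA$, and return $R(\pi)=\frac{2K}m\,X\,|(a\cap\pi(x))\setminus U|$.
\item[Targeted.] Draw $y$ with probability $Q(y)/m$, draw $a$ uniformly among the lists containing $y$, and return $R(\pi)=\frac{2m}{Q(y)}\,X\,\ind{y\in\pi(x)\cap U}$.
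\end{description}
The estimator splits into a bounded part that is small on average over $p$, and a remainder that is small for every policy. This is what makes clipping harmless. The next lemma is proved in Appendix~\ref{app:probe}.

\begin{lemma}\label{lem:probe}
For every $p$, $x$ and $s$-sparse $r$, the quantity $\E[R(\pi)]-\alpha\,r\cdot\pi(x)$ does not depend on $\pi$, where $\alpha=\frac{K-m}{K-1}\ge\frac34$. Moreover, $R=R'+R''$, where
\[
0\le R'(\pi)\le\frac{2K}m,\qquad \sum_\pi p(\pi)\,\E[R'(\pi)^2]\le4V,\qquad \max_\pi\E[R''(\pi)^2]\le76V .
\]
\end{lemma}

\begin{proof}[Proof of the first claim of Theorem~\ref{thm:upper}]
Suppose $p_1$ is uniform and $p_{t+1}\propto p_te^{z_t}$ with $z_t(\pi)\le1$. The usual potential argument, with $e^z\le1+z+z^2$ for $z\le1$, gives for every $\pi^\star\in\Pi$
\begin{equation}\label{eq:hedge}
\sum_t\big(z_t(\pi^\star)-p_t\cdot z_t\big)\le L+\sum_t\sum_\pi p_t(\pi)z_t(\pi)^2 .
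\end{equation}
Fix the data sequence and a best policy $\pi^\star$, and take $z_t=\xi_t\min\{\theta R_t,1\}$. Then $z_t\le\xi_t\theta R_t$ and $z_t^2\le\xi_t\theta^2R_t^2$. Since $\theta R'_t\le1/2$,
\[
\xi_t\theta R_t-z_t=\xi_t(\theta R_t-1)_+\le\xi_t\big(\theta R''_t-\tfrac12\big)_+\le\tfrac12\,\xi_t\theta^2(R''_t)^2 .
\]
Take expectations in \eqref{eq:hedge}, and use Lemma~\ref{lem:probe} with $R^2\le2(R')^2+2(R'')^2$. We obtain
\[
\gamma\theta\alpha\ \E\sum_t\Big(r_t\cdot\pi^\star(x_t)-\sum_\pi p_t(\pi)\,r_t\cdot\pi(x_t)\Big)\le L+(160+38)\,\gamma\theta^2VT .
\]
Probing loses at most $\gamma\sigma$ per round in expectation, compared with following $p_t$. Hence
\[
\E[\regret_T]\le\gamma\sigma T+\frac43\Big(\frac L{\gamma\theta}+198\,\theta VT\Big).
\]
If $\gamma<1$, this is $O(\sqrt{\sigma LT/\theta}+\theta VT)$. If $\gamma=1$, the same bound holds because $\regret_T\le\sigma T\le\sqrt{\sigma LT/\theta}$. By the choice of $\theta$, both terms are $O(\rho_1(L))$.
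\end{proof}

\section{Conclusion and Open Problems}

We have determined the minimax regret of sparse combinatorial bandits with full-bandit feedback up to a factor $O(\sqrt{\log K})$. Beyond bounding the reward of a list, sparsity saves a factor of order at most $\sqrt{\sigma m}$, and only up to a horizon polynomial in $K$ and $\log|\Pi|$. Three questions remain.

\paragraph{The logarithmic gap.} For the non-contextual problem our bounds match up to constants when $K=O(m)$. We do not know whether the factor $\sqrt{\log(K/m)}$ is needed otherwise.

\paragraph{Small classes.} For $6\le N\le K/m$, Theorem~\ref{thm:lower} gives the long-horizon rate $\sigma\sqrt{NT}$. We have not determined the rate at all horizons for $N<K^2$.

\paragraph{Computation.} Algorithm~\ref{alg} stores one weight per policy. It would be interesting to attain $\rho_1$ on i.i.d.\ data using only the ERM oracle of \citet{erez2025}.

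\appendix

\section{Proofs for Section~\ref{sec:analysis}}\label{app:lower}

\subsection{Sparsity and Mean Rewards}

\begin{proof}[Proof of Lemma~\ref{lem:means}]
In mode 0 we have $|Y|\le n\le s$. In mode 1 we have $|Y|\le(b-1)+(3\bar b-2)\le4(\bar b-1)+1\le s$, because $\bar b-1\le(s-1)/16$.

By symmetry, $\Pr[y\in Y]$ takes one value $\mu_H$ on $H$, one value $\mu_S$ on $S$, and one value $\mu_0$ on $G\setminus S$. The identity in the lemma therefore holds with $\Delta_H=\mu_H-\mu_0$ and $\Delta_G=\mu_S-\mu_0$. In mode 1, given $F$ and $J$, an action of $G\setminus F$ belongs to $Y$ with probability
\[
\phi=\frac{J-|F|}{|G|-|F|}\le\frac J{|G|}\le\frac5{13},
\]
by \eqref{eq:sizes}. Thus $\mu_0\le5/26$. Mode 0 alone gives $\mu_H\ge1/4$, so $\Delta_H\ge3/52\ge1/20$.

For $y\in S$ we have $\Delta_G=\frac12\E[\ind{y\in F}(1-\phi)]$. Given $F\setminus\{y\}$, the probability that $y\in F$ is either $\delta$ or $0$, so $\Delta_G\le\delta$. By Markov's inequality and $k\delta\le\sigma/32\le b/2$,
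\[
\Pr[y\in F]\ge\delta\,\Pr[\mathrm{Bin}(k-1,\delta)\le b-1]\ge\delta/2 .
\]
Hence $\Delta_G\ge\frac12\cdot\frac\delta2\cdot\frac8{13}\ge\delta/8$.
\end{proof}

\subsection{Information in One Round}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
By the triangle inequality for $\Hel$, it suffices to treat $j'=j+1\le k$. Fix a list $a$ with $d(a)=d$. We have $|a\cap G|=k+d\ge k$ and $|G\setminus a|\ge k$. So we can choose a $(k-1)$-set $S_0\subseteq G$ with $|a\cap S_0|=j$, and two further light actions $y\in a$ and $y'\notin a$. Then $P_{d,j+1}$ and $P_{d,j}$ are the laws of $|a\cap Y|$ for $S=S_0\cup\{y\}$ and $S=S_0\cup\{y'\}$, respectively.

\emph{Step 1: isolating one action.} Mode 0 is identical in the two experiments. In mode 1, the pair $(Y_H,F_0)$, where $F_0=F\cap S_0$, has the same law in both. Given this pair, the extra element of $S$ belongs to $F$ with probability $\delta$ if $|F_0|<b$, and with probability $0$ otherwise. So the two conditional laws of $Y$ can differ only in mode 1 with $|F_0|<b$.

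Fix such an $F_0$, and put
\[
G'=G\setminus F_0,\qquad g=|G'|,\qquad m'=|a\cap G'|,\qquad I=J-|F_0| .
\]
By \eqref{eq:sizes} and $n+|F_0|\le m$,
\begin{equation}\label{eq:local}
\frac{3K}4\le g\le K,\qquad \frac m8\le m'\le\frac g3,\qquad \frac s{16}\le\bar b\le I\le\frac g2 .
\end{equation}
Let $f_i$ be the law of $|a\cap Z|$ for a uniform $i$-subset $Z$ of $G'$. Let $\fin_i$ and $\fout_i$ be this law conditioned on $y\in Z$ and on $y'\in Z$, respectively. Let $f,\fin,\fout$ be the mixtures of these laws with weights $w(i)=\Pr[I=i]$. Since $J$ is independent of $F$, the sequence $w$ is a shift of $\nu_{\bar b}$. Up to the common shift $|a\cap Y_H|+|a\cap F_0|$, the two conditional laws of the feedback are
\begin{equation}\label{eq:two}
(1-\delta)f+\delta\fin\qquad\text{and}\qquad(1-\delta)f+\delta\fout .
\end{equation}
Draw $Z$ one element at a time, and condition on whether the first element lies in $a$. This gives
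\begin{equation}\label{eq:mix}
f_i=\frac{m'}g\,\fin_i+\Big(1-\frac{m'}g\Big)\fout_i ,
\end{equation}
and the same identity holds for the mixtures.

Since $\delta\le1/2$, the two laws in \eqref{eq:two} add up to at least $f$. By \eqref{eq:hel}, their squared Hellinger distance is at most $\min\{\delta,\delta^2\chi\}$, where
\[
\chi=\sum_z\frac{(\fin(z)-\fout(z))^2}{f(z)} .
\]
Steps 2 and 3 show that $\chi\le C/\max\{\lambda,\lambda^2\}\le 2C/v$. By joint convexity of $\Hel^2$, this proves the bound $\kappa_1$, in fact for every $d$.

\emph{Step 2: $\chi\le C/\lambda$.} The law $f_i$ is hypergeometric, with mean $\bar z=m'i/g$ and variance at most $\bar z$. Bayes' rule gives $\fin_i(z)=f_i(z)\,z/\bar z$. Hence, by \eqref{eq:local},
\[
\sum_z\frac{(\fin_i(z)-f_i(z))^2}{f_i(z)}\le\frac1{\bar z}\le\frac{128}\lambda
\]
whenever $w(i)>0$. The left side is jointly convex in the two laws, so the bound also holds for $\fin$ and $f$. By \eqref{eq:mix}, $\fin-\fout=(\fin-f)/(1-m'/g)$. Therefore $\chi\le288/\lambda$.

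\emph{Step 3: $\chi\le C/\lambda^2$.} Let $e_i$ be the law of $|a\cap Z|$ for a uniform $i$-subset $Z$ of $G'\setminus\{y'\}$. Then $\fout_i=e_{i-1}$ and $f_i=\frac ige_{i-1}+(1-\frac ig)e_i$. Together with \eqref{eq:mix}, this gives
\[
\fin_i-\fout_i=\frac g{m'}\,(f_i-\fout_i)=\frac g{m'}\Big(1-\frac ig\Big)(e_i-e_{i-1}).
\]
Put $u(i)=w(i)(1-i/g)$. Summation by parts yields
\[
\fin-\fout=\frac g{m'}\sum_i\big(u(i)-u(i+1)\big)\,e_i .
\]
Pointwise, $f\ge\sum_iu(i)e_i$. Also, by \eqref{eq:mix}, $f\ge\frac23\fout\ge\frac23\sum_iu(i+1)e_i$. Averaging the two bounds gives $f\ge\frac13\sum_i(u(i)+u(i+1))e_i$. Apply the Cauchy--Schwarz inequality at each $z$ and sum over $z$ to get
\[
\chi\le3\Big(\frac g{m'}\Big)^2\sum_i\frac{(u(i)-u(i+1))^2}{u(i)+u(i+1)}
\le6\Big(\frac g{m'}\Big)^2\sum_i\Big(\sqrt{u(i)}-\sqrt{u(i+1)}\Big)^2 .
\]
The function $i\mapsto\sqrt{1-i/g}$ is $(1/g)$-Lipschitz on $[0,g/2]$, so
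\[
\Big|\sqrt{u(i)}-\sqrt{u(i+1)}\Big|\le\Big|\sqrt{w(i)}-\sqrt{w(i+1)}\Big|+\frac{\sqrt{w(i+1)}}g .
\]
By \eqref{eq:bump}, the sum of the squares is at most $40/\bar b^2+2/g^2\le C/s^2$. Since $g/m'\le8K/m$, we conclude that $\chi\le C/\lambda^2$.

\emph{Step 4: the law of the heavy count.} From now on assume $d<b$, and let $n'=n-d=|a\cap H|$. By \eqref{eq:sizes}, $n'\ge n/2$. Consider any random subset of $H$ whose law is invariant under permutations, and let $\psi_\ell$ be the law of the size of its intersection with a fixed $\ell$-subset of $H$. Deleting a uniform element of that $\ell$-subset shows that, for all integers $z$,
\[
\psi_{\ell-1}(z)=\frac{\ell-z}\ell\,\psi_\ell(z)+\frac{z+1}\ell\,\psi_\ell(z+1).
\]
This has two consequences. First, if $\psi_\ell$ is uniform on $\{0,\dots,\ell\}$, then $\psi_{\ell-1}$ is uniform on $\{0,\dots,\ell-1\}$. So in mode 0 the feedback is uniform on $\{0,\dots,n'\}$.

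Second, the differences $\nabla_\ell(z)=\psi_\ell(z)-\psi_\ell(z-1)$ satisfy
\[
\nabla_{\ell-1}(z)=\frac{\ell-z+1}\ell\,\nabla_\ell(z)+\frac{z+1}\ell\,\nabla_\ell(z+1)\qquad(0\le z\le\ell),
\]
and $\nabla_{\ell-1}$ vanishes elsewhere. Hence $\|\nabla_{\ell-1}\|_\infty\le\frac{\ell+2}\ell\|\nabla_\ell\|_\infty$. In mode 1 we have $\psi_n=\nu_b$. By \eqref{eq:bump}, the law $\psi=\psi_{n'}$ of $|a\cap Y_H|$ therefore satisfies
\begin{equation}\label{eq:lip}
\max_z|\psi(z)-\psi(z-1)|\le\frac{(n+1)(n+2)}{(n'+1)(n'+2)}\cdot\frac7{b^2}\le\frac{28}{b^2}.
\end{equation}

\emph{Step 5: the heavy count hides the signal.} In mode 1 the feedback is at most $b-1+\min\{3\bar b-2,\,k+d\}$. We claim that this is at most $n'=n-d$.
\begin{itemize}[nosep]
\item If $n=s$, then $(b-1)+(3\bar b-2)+d\le5(\bar b-1)+1\le s$, as required.
\item If $n=\lfloor3m/4\rfloor$, it suffices to show that $3(b-1)\le n-k$. For $b=1$ this holds because $n\ge m/2$. For $b\ge2$ we have $m\ge17$, and so $3(b-1)\le3m/16\le(m-3)/2\le n-k$.
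\end{itemize}
Thus $P_{d,j}$ and $P_{d,j+1}$ are supported on $\{0,\dots,n'\}$. Because of mode 0, each is at least $1/(2n'+2)$ at every point of this set.

Swapping $y$ and $y'$ couples $\fin$ with $\fout$ so that the two counts differ by at most one. By \eqref{eq:lip}, the convolutions $\psi*\fin$ and $\psi*\fout$ then differ by at most $28/b^2$ at every point. In mode 1, $Y_H$ is independent of $(F,Y_G)$. Averaging \eqref{eq:two} over $F_0$ and $Y_H$ therefore gives $|P_{d,j+1}(z)-P_{d,j}(z)|\le14\delta/b^2$ for all $z$. By \eqref{eq:hel}, $n'\le\sigma$ and $b\ge\sigma/16$,
\[
\Hel^2(P_{d,j},P_{d,j+1})\le\frac{(n'+1)^2}2\Big(\frac{14\delta}{b^2}\Big)^2\le\frac{C\delta^2}{\sigma^2}. \qedhere
\]
\end{proof}

\subsection{Spread Distributions}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
(i) Let $S$ be a uniform $k$-subset of $G$, and take $\beta=1$. Given $S\setminus B$, the element of $B$ is uniform over $|G|-k+1\ge3K/4$ actions. So $|a\cap B|$ is a Bernoulli variable with mean at most $2m/K\le1/2$.

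(ii) Take $\beta=k$, so that $B=S$. Let $q$ be the largest power of two with $kq\le|G|$. Then $q\ge2$ and $q\ge13K/(32k)$. Identify $[k]\times\mathbb F_q$ with a subset of $G$. Let $\ell\ge0$ be minimal with $q^\ell\ge k$, and fix distinct $z_1,\dots,z_k\in\mathbb F_q^\ell$. For uniform $(u_0,u)\in\mathbb F_q\times\mathbb F_q^\ell$, set
\[
S=\{(i,\ u_0+\langle u,z_i\rangle):i\in[k]\}.
\]
The support has size at most $q^{\ell+1}\le q^2k\le K^2$. The values $u_0+\langle u,z_i\rangle$ are uniform and pairwise independent, so $|a\cap S|$ is a sum of $k$ pairwise independent indicators. Its variance is at most its mean. The mean is at most $m/q\le32mk/(13K)$, which is at most both $2k/3$ and $3m^2/K$.

(iii) Since $Nk+n\le Nm\le K$, the set $G$ contains $N$ disjoint $k$-subsets. Let $S$ be uniform among them, and take $\beta=k$. Then $\E|a\cap S|\le m/N\le4k/6$ and $\E|a\cap S|^2\le m^2/N$.
\end{proof}

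\subsection{From One Round to Many}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $\zeta=1/1152$. Note that $h_1+\dots+h_t$ is a function of $o_{<t}$. Define a process $\bbP'$ that uses the kernel $\bbP_t$ if $h_1+\dots+h_t\le\zeta$, and the kernel $\bbQ_t$ otherwise. Let $h'_t=\Hel^2(\bbP'_t,\bbQ_t)$. On every sequence we have $\sum_th'_t\le\zeta$, and hence $\prod_t(1-h'_t)\ge1-\zeta$. Each $\sqrt{\bbP'_t\bbQ_t}/(1-h'_t)$ is a probability kernel, so
\[
1=\sum_o\frac{\sqrt{\bbP'(o)\bbQ(o)}}{\prod_t(1-h'_t)}\le\frac{1-\Hel^2(\bbP',\bbQ)}{1-\zeta}.
\]
Thus $\Hel^2(\bbP',\bbQ)\le\zeta$, and $\TV(\bbP',\bbQ)\le\sqrt{2\zeta}=1/24$.

Let $\mathcal E=\{\sum_th_t>\zeta\}$. The laws $\bbP$ and $\bbP'$ give the same mass to each sequence outside $\mathcal E$. Therefore
\[
\TV(\bbP,\bbP')\le\bbP'(\mathcal E)\le\bbQ(\mathcal E)+1/24 .
\]
The triangle inequality and Markov's inequality complete the proof.
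\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Moments of the Probe}\label{app:probe}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Write $\pi$ for the list $\pi(x)$. Let $a$ be a uniform list, and let $E\subseteq[K]$ with $|E|\le2$. Given $E\subseteq a$, an action outside $E$ lies in $a$ with probability at most $m/K$, and two such actions both do with probability at most $(m/K)^2$. Since $\|r\|_2^2\le\|r\|_1\le s$,
\begin{equation}\label{eq:noise}
\E\Big[\Big(\sum_{y\in a\setminus E}r(y)\Big)^2\ \Big|\ E\subseteq a\Big]\le\lambda+\lambda^2=v .
\end{equation}

\emph{The case $K\le m^2$.} Let $\mu=m^2/K=\E|a\cap\pi|\ge1$. The covariance matrix of the vector $a$ is $\frac{m(K-m)}{K(K-1)}\big(\mathrm{Id}-\frac1K\mathbf 1\mathbf 1^\top\big)$. Hence $\E[R(\pi)]=\alpha\,(r\cdot\pi-m\|r\|_1/K)$ and $\Var|a\cap\pi|\le\mu$.

A uniform list containing $E$ can be obtained from a uniform list by inserting the missing elements of $E$ and deleting as many uniformly chosen elements outside $E$. This changes $|a\cap\pi|$ by at most $2$, so
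\[
\E\big[(|a\cap\pi|-\mu)^2\mid E\subseteq a\big]\le2\mu+8\le10\mu .
\]
Expand $X^2=\sum_{y,y'}r(y)r(y')\ind{y,y'\in a}$ and apply this bound with $E=\{y,y'\}$. By \eqref{eq:noise} with $E=\emptyset$,
\[
\E[R(\pi)^2]\le(K/m)^2\cdot10\mu\cdot\E[X^2]\le10V .
\]
Take $R'=0$ and $R''=R$.

\emph{The case $K>m^2$.} For a uniform list $a$, let
\[
\tilde r(y)=\E[X\mid y\in a]=\alpha\,r(y)+\tfrac{m-1}{K-1}\|r\|_1 .
\]
The uniform branch contributes $\sum_{y\in\pi\setminus U}\tilde r(y)$ to $\E[R(\pi)]$, and the targeted branch contributes $\sum_{y\in\pi\cap U}\tilde r(y)$. As $|\pi|=m$, the claim about the mean follows. We check the remaining bounds conditionally on each branch, always with $R''=R-R'$.

In the targeted branch, let $R'(\pi)=\frac{2m}{Q(y)}\,r(y)\ind{y\in\pi\cap U}$. This is at most $2K/m$ by the definition of $U$. We have
\[
\sum_\pi p(\pi)\,\E[R'(\pi)^2]=\sum_{y\in U}Q(y)\cdot\frac{4m}{Q(y)}\,r(y)^2\le4ms\le4V .
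\]
By \eqref{eq:noise} with $E=\{y\}$,
\[
\E[R''(\pi)^2]\le\sum_{y\in\pi\cap U}\frac{4m}{Q(y)}\,v\le4Kv=4V .
\]

In the uniform branch, let $\ell=|(a\cap\pi)\setminus U|$. Set $R'(\pi)=\frac{2K}m\,r(y)$ if $(a\cap\pi)\setminus U=\{y\}$, and $R'(\pi)=0$ if $\ell\ne1$. Then
\[
\sum_\pi p(\pi)\,\E[R'(\pi)^2]\le\frac{4K}m\sum_{y\notin U}Q(y)\,r(y)^2\le4ms\le4V .
\]
If $\ell=0$, then $R''(\pi)=0$. If $\ell=1$, then $R''(\pi)=\frac{2K}m(X-r(y))$. By \eqref{eq:noise}, this event contributes at most $\frac{4K^2}{m^2}\cdot m\cdot\frac mK\cdot v=4V$ to $\E[R''(\pi)^2]$. If $\ell\ge2$, then $\ell^2\le2\ell(\ell-1)$. Summing over ordered pairs and using \eqref{eq:noise} again, this event contributes at most
\begin{align*}
\frac{8K^2}{m^2}\sum_{y\ne y'\in\pi}\Pr[y,y'\in a]\ \E[X^2\mid y,y'\in a]
&\le24\sum_{y\ne y'\in\pi}\big(r(y)^2+r(y')^2+v\big)\\
&\le24\,(2ms+m^2v)\le72V .
\end{align*}
The last step uses $m^2<K$. In total, $\E[R''(\pi)^2]\le76V$.
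\end{proof}

\subsection{The Linear Bandit Bound}\label{app:linear}

The following argument is that of \citet{bubeck2012}, with an optimal design as the exploration distribution.

\begin{proof}[Proof of the second claim of Theorem~\ref{thm:upper}]
Every learner has regret at most $\sigma T$, so we may assume that $\gamma:=\sqrt{KL/T}\le1/2$. By the theorem of \citet{kiefer1960}, every finite set $\mathcal Z\subseteq\mathbb R^K$ carries a distribution whose second moment matrix $\Sigma_0$ has range $\operatorname{span}\mathcal Z$ and satisfies $z^\top\Sigma_0^+z\le K$ for all $z\in\mathcal Z$.

In round $t$, with probability $\gamma$ draw $a_t$ from this distribution for $\mathcal Z=\{\pi(x_t):\pi\in\Pi\}$. Otherwise follow a policy drawn from $p_t$. This learner is proper. Let $\Sigma_t$ be the conditional second moment matrix of $a_t$, and set
\[
R_t(\pi)=(r_t\cdot a_t)\ \pi(x_t)^\top\Sigma_t^+a_t .
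\]
Conditionally on the past, $\E[R_t(\pi)]=r_t\cdot\pi(x_t)$ and $|R_t(\pi)|\le\sigma K/\gamma$. Moreover,
\[
\sum_\pi p_t(\pi)\,\E[R_t(\pi)^2]\le\sigma^2\sum_\pi p_t(\pi)\,\pi(x_t)^\top\Sigma_t^+\pi(x_t)\le\frac{\sigma^2K}{1-\gamma}\le2\sigma^2K .
\]
Update $p_{t+1}\propto p_te^{\eta R_t}$ with $\eta=\gamma/(\sigma K)$. Then \eqref{eq:hedge} gives
\[
\E[\regret_T]\le\gamma\sigma T+L/\eta+2\eta\sigma^2KT=4\sigma\sqrt{KLT}. \qedhere
\]
\end{proof}

\end{document}
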